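# HermPC: A Predictor-Corrector of Optimal Order for Fast Sampling of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling from a diffusion probabilistic model (DPM) means solving an ODE whose right-hand side is a large network, so solvers that call the network once per step are preferred. The UniPC-$p$ solver of Zhao et al. does this with $p+1$ stored vectors and has order $p+1$. We show that the same budget gives order $2p+1$, for every $p\ge1$ and on every time grid with bounded step ratios. Our solver, HermPC, predicts by Hermite extrapolation and corrects with one precomputed scalar gain per step. As for UniPC, the network need only be Lipschitz in its input and smooth along the exact trajectory. We also prove a matching barrier: no linear predictor-corrector with $p+1$ vectors and weights of the size of the step has order above $2p+1$ throughout a quasi-uniform grid. Explicit gains give order 3 with two vectors and order 5 with three.

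## 1 Introduction

Diffusion probabilistic models [2, 3] generate data by removing noise in many small steps. Each step costs a network evaluation, and much work has gone into reducing the number of function evaluations (NFE) without retraining. Multistep ODE solvers [4–6] do so by reusing earlier outputs of the network.

UniPC [1] added a corrector to these solvers at no cost in NFE. Its main theorem states that the current point and $p$ earlier points give order $p+1$. Between evaluations the solver keeps $p+1$ vectors: one state and $p$ network outputs. This matches Dahlquist's barrier for stable explicit formulas with constant coefficients [12]. The coefficients of a diffusion sampler, however, are computed before sampling and may change from step to step. It is therefore natural to ask what order $p+1$ vectors and one evaluation per step really allow.

In this paper we show that the answer is $2p+1$. The states and outputs at $p+1$ grid points determine a Hermite polynomial of degree $2p+1$. Extrapolating it is very accurate for one step, but exponentially unstable. We correct each extrapolation by a multiple of the polynomial's leading coefficient. Over a cycle of steps, the multiples can be chosen to annihilate every unstable mode and also to cancel the leading error that the corrections introduce. We call the resulting solver **HermPC**.

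| Stored vectors | 2 | 3 | 4 | $p+1$ |
|---|---|---|---|---|
| Order of UniPC [1] | 2 | 3 | 4 | $p+1$ |
| Order of HermPC (Theorem 3.1) | **3** | **5** | **7** | $\mathbf{2p+1}$ |
| Barrier (Theorem 3.3) | 3 | 5 | 7 | $2p+1$ |

On a grid with short initial steps, HermPC needs no accurate starting values and reaches error $O(M^{-(2p+1)})$ with exactly $M$ evaluations. Our results are theoretical, and we report no image experiments.

## 2 Background and Related Work

### 2.1 Diffusion Probabilistic Models

A DPM perturbs data as $x_t=\alpha_tx_0+\sigma_t\epsilon\in\mathbb R^d$ and trains a network $\epsilon_\theta(x,t)$ to predict $\epsilon$. Put $\lambda=\log(\alpha_t/\sigma_t)$. In the variables $y=x/\alpha_t$ and $\tau=-e^{-\lambda}$, the diffusion ODE becomes [4, 6]

$$y'(\tau)=f(\tau,y(\tau)),\qquad f(\tau,z)=-\epsilon_\theta\big(\alpha_{t(\tau)}z,\,t(\tau)\big). \tag{1}$$

Euler's method for (1) is DDIM.

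We solve (1) on a grid $\tau_0<\dots<\tau_M$ and write $\Lambda=\tau_M-\tau_0$, $h_n=\tau_n-\tau_{n-1}$ and $h=\max_nh_n$. The grid is *$\kappa$-regular* if $\kappa^{-1}\le h_{n+1}/h_n\le\kappa$ for all $n$. On a bounded range of $\lambda$, steps in $\tau$ and in $\lambda$ are comparable, so orders are the same in both variables. Let $\|y\|_r=\max_{0\le k\le r}\sup_\tau|y^{(k)}(\tau)|$.

**Assumption 2.1.** The exact solution satisfies $|f(\tau,z)-f(\tau,y(\tau))|\le L|z-y(\tau)|$ for all $\tau,z$. The network output along it has $r$ continuous total derivatives, that is, $y\in C^{r+1}$.

These are the two kinds of hypothesis used in [1]. No partial derivative of the network is assumed to exist.

### 2.2 Fast Sampling of DPMs

The multistep versions of DPM-Solver++ [5] and DEIS [6] build their updates from past network outputs. UniC-$p$ includes the current output as well and has order of accuracy $p+1$ [1, Theorem 3.1]. Given accurate starting values, UniPC-$p$ converges with that order [1, Appendix D]. Later multistep samplers, including DPM-Solver-v3 [7], CAB [8] and AREX [9], change the parameterization or the correction. Their multistep order guarantees remain of Adams type, with one order for each output interpolated.

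Other work bounds the number of score queries needed to approximate the data distribution, for example [10, 11]. It does not address trajectory error at fixed memory, and we do not improve its bounds.

## 3 A Hermite Predictor-Corrector Solver

This section defines the solver, states its order and shows that the order is optimal. Proofs are in Appendices B and C.

### 3.1 The Solver HermPC-$p$

Let $y_j$ approximate $y(\tau_j)$, and put $f_j=f(\tau_j,y_j)$. The *window at $n$* consists of the entries with indices $n-p,\dots,n$. Let $H_n$ be the polynomial of degree at most $2p+1$ with

$$H_n(\tau_j)=y_j,\qquad H_n'(\tau_j)=f_j\qquad(n-p\le j\le n),$$

and let $D_n$ be its coefficient of $\tau^{2p+1}$. For $n\ge p$, HermPC-$p$ sets

$$y_{n+1}=\underbrace{H_n(\tau_{n+1})}_{\text{predictor}}+\underbrace{\mu_nh_{n+1}^{2p+1}D_n}_{\text{corrector}}, \tag{2}$$

and evaluates the network once, at $y_{n+1}$. For any scalar *gain* $\mu_n$, the step is exact on polynomials of degree $2p$.

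To choose the gains, we follow the errors $e_j=y_j-y(\tau_j)$ on the scalar problem $y'=(2p+1)\gamma\tau^{2p}$. Let $G_n[e]$ be the polynomial of degree at most $2p+1$ with values $e_j$ and zero slopes on the window at $n$. Write $A_n(e)=G_n[e](\tau_{n+1})$, and let $B_n(e)$ be the coefficient of $\tau^{2p+1}$ in $G_n[e]$. Then (2) gives

$$e_{n+1}=A_n(e)+\mu_nh_{n+1}^{2p+1}o_n,\qquad o_n=\gamma+B_n(e). \tag{3}$$

We ask for three properties, with a constant $K$:

- **(G1)** $|\mu_n|\le K$ for all $n$.
- **(G2)** For $\gamma=0$, a solution of (3) started at any index from a window with entries in $[-1,1]$ stays in $[-K,K]$.
- **(G3)** For $\gamma=1$, some solution $w_0,\dots,w_M$ satisfies $|w_n|\le Kh_n^{2p+1}$, where $h_0:=h_1$.

Property (G2) is stability. Property (G3) prevents the leading local error from accumulating. We show that all three can be achieved together, with $K$ independent of $M$.

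**Theorem 3.1 (The order of HermPC-$p$).** *For every $p\ge1$ and every $\kappa$-regular grid, there are gains, depending only on $p$ and the grid, with the following property. Under Assumption 2.1 with $1\le r\le2p+1$,*

$$\max_{0\le n\le M}|y_n-y(\tau_n)|\le C\Big(\max_{0\le j\le p}|y_j-y(\tau_j)|+\|y\|_{r+1}\,h^r\Big),$$

*where $C=C(p,\kappa,L,\Lambda)$. In particular, HermPC-$p$ converges with order $2p+1$. It uses one evaluation per step and keeps $p+1$ vectors between evaluations.*

The case $r=p+1$ recovers the order of UniPC-$p$. Each further derivative, up to $2p+1$, gives one more order with the same gains. The standard device of grading the first steps removes the starting error.

**Corollary 3.2 (Self-starting HermPC-$p$).** *Let $M\ge2$ and $n_*=\lceil p\log_2M\rceil\le M/2$. Choose $h_n$ proportional to $\min\{1,2^{n-n_*}\}$, and compute $y_1,\dots,y_p$ by DDIM from $y_0=y(\tau_0)$. Under Assumption 2.1 with $r=2p+1$, the solver uses $M$ evaluations and*

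$$\max_n|y_n-y(\tau_n)|\le C(p,L,\Lambda)\,\|y\|_{2p+2}\,M^{-(2p+1)}.$$

### 3.2 The Order Barrier

A competing solver might store other combinations of states and outputs, or report a point different from the one it queries. The following class allows both.

A *linear sampler with $p+1$ vectors* holds $S_n\in(\mathbb R^d)^{p+1}$. For $n\ge n_0$ it computes

$$\tilde y_n=\mathbf q_n^\top S_n,\quad f_n=f(\tau_n,\tilde y_n),\quad y_n^c=\mathbf v_n^\top S_n+\delta_nf_n,\quad S_{n+1}=U_nS_n+\mathbf g_nf_n. \tag{4}$$

The coefficients $\mathbf q_n,\mathbf v_n,\mathbf g_n\in\mathbb R^{p+1}$, $\delta_n\in\mathbb R$ and $U_n\in\mathbb R^{(p+1)\times(p+1)}$ may depend arbitrarily on $n$ and the grid. The initial memory $S_{n_0}$ may be any linear function of the exact solution on $[\tau_0,\tau_{n_0}]$, so exact starting values are allowed.

The sampler has *$\kappa$-moderate weights* if, for $n<i\le n+p$,

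$$|\mathbf q_i^\top U_{i-1}\cdots U_{n+1}\mathbf g_n|\le\kappa h,\qquad|\mathbf v_i^\top U_{i-1}\cdots U_{n+1}\mathbf g_n|\le\kappa h .$$

Thus an output enters the next $p$ predicted and corrected points with weight $O(h)$. On regular grids, multistep UniPC-$p$ and HermPC-$p$ both have the form (4), with moderate weights for a suitable constant.

**Theorem 3.3 (The order barrier).** *For $p\ge1$, $r\ge0$, $\kappa\ge1$ and $\Lambda>0$, there are $c_0,C_0>0$ with the following property. Suppose $h\le1$ and the grid contains, after index $n_0$, at least $C_0\log(2/h)$ consecutive steps with lengths in $[h/\kappa,h]$. Consider any sampler (4) that has $\kappa$-moderate weights or has $\delta_n=0$ for all $n$. Then there is a scalar problem with $f\in C^\infty$, $L=1$ and $\|y\|_r\le1$ on which*

$$\max_{n\ge n_0}|y_n^c-y(\tau_n)|\ge c_0h^{2p+1}.$$

Since $r$ is arbitrary, more smoothness does not help. Taking $\mathbf v_n=\mathbf q_n$ and $\delta_n=0$ shows that the query points obey the barrier with no restriction on the coefficients.

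For large $M$, the grid condition holds for every schedule $\tau_n=\varphi(n/M)$ with $\varphi'$ continuous and positive on $[0,1]$, and for the grid of Corollary 3.2. On these grids the best order is exactly $2p+1$.

### 3.3 Comparison with Existing Methods

Among diffusion samplers, UniPC is the closest. It reaches order $2p+1$ by lengthening its buffer to $2p$ outputs, which takes $2p+1$ vectors. HermPC takes $p+1$. CAB [8] also adds a scalar multiple of an extrapolation defect, and retains the order, two or three, of its Adams predictor.

In numerical analysis, the closest work is that of Donelson and Hansen [13], developed further by Albrecht [14]. The idea of cycling formulas to pass Dahlquist's barrier comes from [13]. They constructed implicit correctors for small step numbers on uniform grids, including a three-step cycle of order six. We know of no earlier result giving order $2k-1$ for explicit $k$-step methods for all $k$, or a matching barrier for varying coefficients.

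Gaining an order by preventing local errors from accumulating is known as quasi-consistency [15] or error inhibition [16]. Property (G3) is a variable-grid version of it. Annihilating basis vectors one at a time by a varying scalar gain is an idea of Artstein and Weiss in control theory [17, 18]. We prove the version needed for (3) directly, including the forced equation and bounds uniform in the grid.

Low-storage Runge–Kutta and splitting methods [20, 21] reach high orders with two registers. They use several evaluations per step, and their high-order guarantees need derivatives of $f$ in the state, so they lie outside our setting.

### 3.4 Implementation

Write (2) as

$$y_{n+1}=\sum_{j=n-p}^n(a_{n,j}y_j+b_{n,j}f_j). \tag{5}$$

The initial DDIM steps have the same form, with only the term $j=n$. Instead of storing the past, we store partial sums for the future, which is a standard equivalent form of a multistep method [19].

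**Algorithm 1 (HermPC-$p$).** Set $R_0=y_0$ and $R_1=\dots=R_p=0$. Take coefficients with first index at least $M$ to be zero. For $n=0,\dots,M-1$:

1. Evaluate $F=f(\tau_n,R_0)$.
2. For $k=1,\dots,p$, add $a_{n+k-1,n}R_0+b_{n+k-1,n}F$ to $R_k$.
3. Replace $R_0$ by $a_{n+p,n}R_0+b_{n+p,n}F$.
4. Relabel $(R_1,\dots,R_p,R_0)$ as $(R_0,\dots,R_p)$.

Return $R_0$.

By induction, at the start of iteration $n$ we have $R_0=y_n$, and $R_k$ holds the terms with $j<n$ in the formula for $y_{n+k}$. This proves the cost claims of Theorem 3.1.

## 4 Explicit Schemes

The general construction uses cycles of $(p+1)(3p+1)$ steps. Much shorter cycles exist for small $p$. By Proposition B.1, it suffices to check (G1)–(G3). Write $u_n=e_n-e_{n-1}$.

**Order three with two vectors.** For $p=1$ and $\rho_n=h_{n+1}/h_n$, equation (3) reads

$$u_{n+1}=-\rho_n^2(3+2\rho_n)u_n+\mu_n(\gamma h_{n+1}^3-2\rho_n^3u_n).$$

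For odd $n$, choose

$$\mu_n=-\frac{3+2\rho_n}{2\rho_n},\qquad \mu_{n+1}=\frac{\mu_n\,[\rho_{n+1}^2(3+2\rho_{n+1})-1]}{\rho_{n+1}^3(1-2\mu_n)}.$$

These gains are bounded on regular grids. They give $u_{n+1}=\gamma\mu_nh_{n+1}^3$ and $u_{n+2}=-u_{n+1}$, which proves (G2) and (G3). On a uniform grid the scheme alternates

$$y_{n+1}=y_n+\tfrac h2(3f_n-f_{n-1}),\qquad y_{n+2}=\tfrac53y_n-\tfrac23y_{n+1}+\tfrac h3(7f_{n+1}+f_n).$$

**Order five with three vectors.** For $p=2$ and a uniform grid in $\tau$,

$$H_n(\tau_{n+1})=-18y_n+9y_{n-1}+10y_{n-2}+h(9f_n+18f_{n-1}+3f_{n-2}),$$

$$h^5D_n=\tfrac34(y_{n-2}-y_n)+\tfrac h4(f_n+4f_{n-1}+f_{n-2}).$$

After scaling to $h=1$, equation (3) becomes

$$u_{n+1}=-19u_n-10u_{n-1}+\mu_n\big(\gamma-\tfrac34(u_n+u_{n-1})\big).$$

Repeat the four gains

$$-\tfrac{40}3,\qquad-\tfrac{161}6,\qquad-\tfrac{40}3,\qquad-\tfrac{19561}{720}.$$

The first gain removes the dependence on $u_{n-1}$. For $\gamma=0$, an incoming increment $u$ is followed by $-9u,0,0$ and then by zeros, so (G2) holds. For $\gamma=1$, the increment $\frac{231}6$ is followed by

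$$-\tfrac{2159}6,\qquad-\tfrac{251}6,\qquad\tfrac{2179}6,\qquad\tfrac{231}6.$$

These increments repeat and sum to zero, so (G3) holds.

**Limitations.** The constants may grow rapidly with $p$, and we claim no improvement in image quality at five to ten NFE. Unlike UniC, our corrector is tied to its predictor. The barrier concerns accuracy at all grid points, and leaves open methods that are accurate only at the last one. Its hard instances satisfy Assumption 2.1 but need not be exact scores of a distribution.

## 5 Conclusions

With one evaluation per step and $p+1$ stored vectors, the order $p+1$ of UniPC can be raised to $2p+1$ on every grid with bounded step ratios. Within the class of Theorem 3.3, it cannot be raised further. Short cycles with small constants for $p\ge3$, and the best order for the final sample alone, remain to be found.

## A HermPC for Data Prediction

For the data prediction model $x_\theta=(x-\sigma_t\epsilon_\theta)/\alpha_t$, put $y=x/\sigma_t$ and $\tau=e^\lambda$. The diffusion ODE becomes $y'=x_\theta(\sigma_ty,t)$ [5]. Our proofs use only the form $y'=f(\tau,y)$, so all results hold in this parameterization too.

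## B Order of Convergence

The error bound of Theorem 3.1 follows by combining two propositions.

**Proposition B.1.** *On a $\kappa$-regular grid, gains satisfying (G1)–(G3) give the bound of Theorem 3.1, with $C=C(p,\kappa,K,L,\Lambda)$.*

**Proposition B.2.** *Every $\kappa$-regular grid admits gains satisfying (G1)–(G3) with $K=K(p,\kappa)$.*

## C Proofs

The letters $c,C$ denote positive constants that depend only on the parameters of the statement being proved.

### C.1 Preliminaries

**Compactness.** Translate and rescale $\tau$ so that one node is zero and an adjacent step has length one. Any fixed number of neighbouring nodes of a $\kappa$-regular grid then ranges over a compact set of strictly increasing tuples. Hermite interpolation is uniquely solvable on that set and depends continuously on the nodes. Hence its coefficients are bounded, and a continuous function of the nodes that never vanishes is bounded away from zero.

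Formula (2) is invariant under this rescaling. Therefore (G1) implies

$$|a_{n,j}|\le C,\qquad|b_{n,j}|\le Ch_{n+1}. \tag{6}$$

**Constant sequences.** Adding a constant to $e$ adds it to $A_n(e)$ and leaves $B_n(e)$ unchanged. So constants solve (3) with $\gamma=0$ for any gains, and

$$B_n(e)=\sum_{j=n-p+1}^nc_{n,j}u_j,\qquad u_j=e_j-e_{j-1}, \tag{7}$$

with coefficients $c_{n,j}$ depending continuously on the nodes.

**Lemma C.1.** *Every $c_{n,j}$ in (7) is nonzero.*

*Proof.* Take $u_j=1$ and all other increments zero, and let $G=G_n[e]$. If $c_{n,j}=0$, then $\deg G'\le2p-1$. But $G'$ vanishes at the $p+1$ nodes. By Rolle's theorem it also vanishes inside each of the $p-1$ gaps with zero increment. These are $2p$ distinct zeros, so $G$ is constant, contradicting $u_j=1$. ∎

**Lemma C.2.** *Run (3) from index $n$ with zero gains. The linear map*

$$(\gamma,u_{n-p+1},\dots,u_n)\longmapsto(o_n,\dots,o_{n+p})$$

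*is injective.*

*Proof.* Suppose $o_n=\dots=o_{n+p}=0$, and let $n\le k<n+p$. The coefficient of $\tau^{2p+1}$ in $G_{k+1}[e]-G_k[e]$ is $o_{k+1}-o_k=0$. This difference has double zeros at $\tau_{k-p+1},\dots,\tau_k$. It also vanishes at $\tau_{k+1}$, because $e_{k+1}=A_k(e)$. Having degree at most $2p$ and $2p+1$ zeros, it is zero.

Thus $G_n[e],\dots,G_{n+p}[e]$ are one polynomial $G$. Its derivative has degree at most $2p$ and vanishes at the $2p+1$ nodes $\tau_{n-p},\dots,\tau_{n+p}$. So $G$ is constant. All increments vanish, and $\gamma=o_n=0$. ∎

### C.2 Proof of Proposition B.1

We first construct a sequence $z_n$ such that

$$|z_n-y(\tau_n)|\le C\|y\|_{r+1}h^r,\qquad \Big|z_{n+1}-\sum_{j=n-p}^n\big(a_{n,j}z_j+b_{n,j}y'(\tau_j)\big)\Big|\le C\|y\|_{r+1}h_{n+1}^{r+1}. \tag{8}$$

Fix $n\ge p$, and let $T$ be the Taylor polynomial of $y$ of degree $r$ at $\tau_n$. At the nodes $\tau_{n-p},\dots,\tau_{n+1}$,

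$$|y-T|\le C\|y\|_{r+1}h_{n+1}^{r+1},\qquad|y'-T'|\le C\|y\|_{r+1}h_{n+1}^r.$$

If $r\le2p$, step (2) reproduces $T$. Then (6) gives (8) with $z_j=y(\tau_j)$.

If $r=2p+1$, let $\Gamma=y^{(2p+1)}/(2p+1)!$. Take $w$ from (G3) and put

$$z_j=y(\tau_j)+w_j\Gamma(\tau_j).$$

The first bound in (8) is immediate. The leading coefficient of $T$ is $\Gamma(\tau_n)$. By (3), the values $T(\tau_j)+w_j\Gamma(\tau_n)$ with slopes $T'(\tau_j)$ therefore satisfy step $n$ of (2) exactly. Moreover, for $n-p\le j\le n+1$,

$$|w_j|\,|\Gamma(\tau_j)-\Gamma(\tau_n)|\le C\|y\|_{2p+2}h_{n+1}^{2p+2}.$$

Together with the Taylor bounds and (6), this proves the second bound in (8).

Now let $E_n=\max_{j\le n}|y_j-y(\tau_j)|$. By (5), (6), (8) and the Lipschitz condition,

$$y_{n+1}-z_{n+1}=\sum_{j=n-p}^na_{n,j}(y_j-z_j)+\xi_n,\qquad|\xi_n|\le Ch_{n+1}\big(LE_n+\|y\|_{r+1}h^r\big).$$

The homogeneous part is (3) with $\gamma=0$. Each $\xi_n$ starts a homogeneous solution from the window $(0,\dots,0,\xi_n)$ at $n+1$. Superposition, (G2) and (8) give

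$$E_{n+1}\le C\big(E_p+\|y\|_{r+1}h^r\big)+CL\sum_{i=p}^nh_{i+1}E_i .$$

The discrete Gronwall inequality yields $E_M\le Ce^{CL\Lambda}(E_p+\|y\|_{r+1}h^r)$. ∎

### C.3 Proof of Proposition B.2

Whenever $o_i\ne0$, the gain $\mu_i$ lets us prescribe $e_{i+1}$. The next lemma steers one solution to zero while keeping $o_i$ away from zero.

**Lemma C.3.** *Suppose $h_{n-p+1},\dots,h_{n+3p+1}\in[K_1^{-1},K_1]$. Let $\gamma$ and a window at $n$ be given, and assume*

$$|e_n|\le K_1N,\qquad N:=|\gamma|+\sum_{j=n-p+1}^n|u_j|.$$

*Then there are gains $\mu_n,\dots,\mu_{n+3p}$, bounded by $C(p,K_1)$, for which the window at $n+3p+1$ is zero.*

*Proof.* If $N=0$, the window is already zero and zero gains suffice. Otherwise divide $(e,\gamma)$ by $N$, so that $N=1$.

Run (3) provisionally with zero gains, and let $k\in\{n,\dots,n+p\}$ maximize $|o_k|$. Lemma C.2 and compactness give $|o_k|\ge c$. Keep the zero gains before index $k$. Then $|e_j|\le C$ for $n-p\le j\le k$.

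For a number $V$ to be chosen, prescribe

$$e_{k+1}=\dots=e_{k+p}=V,\qquad e_{k+p+1}=\dots=e_{k+2p+1}=0 .$$

Only two increments involve $V$, namely $u_{k+1}=V-e_k$ and $u_{k+p+1}=-V$. For each $i\in\{k+1,\dots,k+2p\}$, exactly one of them occurs among $u_{i-p+1},\dots,u_i$. By (7), Lemma C.1 and compactness,

$$o_i=s_iV+s_i',\qquad|s_i|\ge c,\qquad|s_i'|\le C,$$

where $s_i,s_i'$ do not depend on $V$. Choose $V=\max_i(1+|s_i'|)/|s_i|$. Then $V\le C$, and $|o_i|\ge1$ for all these $i$.

The gains

$$\mu_i=\frac{e_{i+1}-A_i(e)}{h_{i+1}^{2p+1}o_i}\qquad(k\le i\le k+2p)$$

are therefore bounded, and they produce the prescribed values. The window at $k+2p+1\le n+3p+1$ is zero. Set any remaining gains to zero, which keeps it zero by (3). ∎

**Construction of the gains.** Divide the steps from index $p$ onward into cycles of length $\ell=(p+1)(3p+1)$. To define the gains of the last cycle, extend the grid by repeating its last step. The added nodes are never queried.

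Fix a cycle and rescale its first step, of length $s$, to one. All steps involved now lie between two positive constants depending only on $p$ and $\kappa$. Divide the cycle into $p+1$ phases of $3p+1$ steps.

For $1\le j\le p$, let $v^{(j)}$ solve (3) with $\gamma=0$, starting the cycle from the $j$-th unit window. Suppose phase $j$ begins at index $n$. The gains already chosen determine the window of $v^{(j)}$ at $n$. Apply Lemma C.3 to $v^{(j)}-v^{(j)}_n$, whose entry at $n$ is zero. At the end of the phase the window of $v^{(j)}$ is constant, and it stays constant whatever the later gains are.

These $p$ unit windows and the constant window span $\mathbb R^{p+1}$. Hence, after $p$ phases, every solution with $\gamma=0$ is constant.

For the last phase, let $w$ solve (3) with $\gamma=1$, starting the cycle from the zero window. The gains chosen so far are bounded, so $w$ is bounded when this phase begins. Also $N\ge1$. Lemma C.3 applies with $K_1=K_1(p,\kappa)$ and returns the window of $w$ to zero at the end of the cycle.

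**Verification.** Property (G1) follows from Lemma C.3.

A solution with $\gamma=0$, started at any index, passes through a full cycle within $2\ell$ steps and is constant afterwards. By (6), it grows by at most a constant factor in those steps. This proves (G2).

The solution with $\gamma=1$ and zero initial window has zero window at every cycle boundary. Undoing the rescaling multiplies its values inside a cycle by $s^{2p+1}$. Since $s$ is comparable to every step of that cycle, (G3) follows. ∎

### C.4 Proof of Corollary 3.2

The grid is 2-regular. At least $M/2$ of its steps have length $h$, so $h\le2\Lambda/M$. Also $h_1=2^{1-n_*}h\le4\Lambda M^{-p-1}$.

Each of the first $p$ steps has length at most $2^ph_1$. Its Euler error is therefore at most $C\|y\|_2h_1^2$. The Lipschitz condition gives $E_p\le C\|y\|_2M^{-2p-2}$, and Theorem 3.1 gives the result. Only $f_0,\dots,f_{M-1}$ are evaluated. ∎

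### C.5 Proof of Theorem 3.3

We show that a more accurate sampler would be close to uncorrected Hermite extrapolation at every step, and that this forces exponential growth.

Let $\tau_m,\dots,\tau_{m+J}$ be the nodes of the given run of steps, with $m\ge n_0$. Consider the scalar problems

$$f(\tau,z)=y'(\tau)+\chi(\tau)(z-y(\tau)),$$

where $y$ and $\chi$ are smooth and $0\le\chi\le1$. Each has exact solution $y$ and Lipschitz constant at most one. For fixed $\chi$, all quantities in (4) are linear in $y$. We take $\chi=0$ unless stated otherwise.

Let $\eta\in(0,1)$ be small in terms of $p,r,\kappa,\Lambda$. Constants below do not depend on $\eta$. If the theorem fails with $c_0=\eta^3$, then linearity gives, on all these problems,

$$|y_n^c-y(\tau_n)|\le\eta^3h^{2p+1}\|y\|_r\qquad(n\ge n_0). \tag{9}$$

Call $P(\tau)=Q((\tau-\tau_n)/h)$ a *local polynomial at $n$* if the coefficients of $Q$ are bounded by a constant. Then $\|P\|_r\le Ch^{-\deg P}$. By (9), the output error for $y=P$ is $O(\eta^3)$ in degree at most $2p+1$, and $O(\eta^3h)$ in degree at most $2p$. At nodes within $p+1$ steps of $\tau_n$, both $P$ and $hP'$ are bounded.

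**Step 1: $|\delta_n|\le\eta h$ for $m\le n\le m+J-p$.**

This is trivial if all $\delta_n$ vanish, so assume moderate weights. Let $P$ be a local polynomial at $n$ of degree at most $2p$, and let $n\le i\le n+p$.

Compare $\chi=0$ with a bump that equals one at $\tau_i$ and vanishes at every other node. The two runs have the same $S_i$, and their outputs at $i$ differ by $\delta_i(\tilde y_i-P(\tau_i))$. Thus (9) gives

$$|\delta_i|\,|\tilde y_i-P(\tau_i)|\le C\eta^3h .$$

Using this when $|\delta_i|>\eta h$, and the formula for $y_i^c$ otherwise, we obtain

$$\begin{aligned}|\mathbf q_i^\top S_i-P(\tau_i)|&\le C\eta^2&&\text{if }|\delta_i|>\eta h,\\ |\mathbf v_i^\top S_i-P(\tau_i)|&\le C\eta&&\text{if }|\delta_i|\le\eta h.\end{aligned} \tag{10}$$

Regard all these quantities as linear functionals of the $2p+1$ coefficients of $Q$. Let $W$ be the span of the $p+1$ components of $S_n$ and the $p-1$ functionals $hP'(\tau_i)$ with $n<i<n+p$. Then $\dim W\le2p$.

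Suppose $|\delta_n|>\eta h$. By (9) and (10), $|y_n^c-\tilde y_n|\le C\eta^2$. Hence

$$hP'(\tau_n)=\frac h{\delta_n}\big(y_n^c-\mathbf v_n^\top S_n\big)=\frac h{\delta_n}(\mathbf q_n-\mathbf v_n)^\top S_n+O(\eta),$$

so this functional is within $C\eta$ of $W$.

For $n\le i\le n+p$, each of $\mathbf q_i^\top S_i$ and $\mathbf v_i^\top S_i$ is an element of $W$ plus a multiple of $hP'(\tau_n)$. Moderate weights bound that multiple by $\kappa$. By (10), $P(\tau_i)$ is also within $C\eta$ of $W$.

Consequently the $2p+1$ functionals

$$P(\tau_n),\dots,P(\tau_{n+p}),\qquad hP'(\tau_n),\dots,hP'(\tau_{n+p-1})$$

form a matrix within $C\eta$ of a singular one. But they are the data of a Hermite interpolation problem of degree $2p$. By compactness, the smallest singular value of that matrix is at least $c$. For small $\eta$ this is a contradiction.

**Step 2: the outputs nearly obey Hermite extrapolation.**

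Let $m+p\le n\le m+J-p-1$. The $p+2$ outputs $y^c_{n-p},\dots,y^c_{n+1}$ are linear in $S_{n-p}\in\mathbb R^{p+1}$ and $f_{n-p},\dots,f_{n+1}$. Eliminating $S_{n-p}$ gives an identity

$$\sum_{j=n-p}^{n+1}\zeta_jy_j^c=\sum_{j=n-p}^{n+1}\beta_jf_j,\qquad\sum_j|\zeta_j|=1,$$

whose coefficients do not depend on the problem. Since $f_{n+1}$ enters only the last output, $\beta_{n+1}=\zeta_{n+1}\delta_{n+1}$. Step 1 gives $|\beta_{n+1}|\le\eta h$.

For $n-p\le j\le n$, let $P_{n,j}$ be the Hermite polynomial on the window at $n$ with value one at $\tau_j$, value zero at the other nodes, and zero slopes. By compactness it is a local polynomial of degree at most $2p+1$. Applying the identity to $y=P_{n,j}$ gives

$$\zeta_j+\zeta_{n+1}P_{n,j}(\tau_{n+1})=O(\eta).$$

Hence $1\le C|\zeta_{n+1}|+C\eta$, and $|\zeta_{n+1}|\ge c$ for small $\eta$. Whenever $f_{n-p}=\dots=f_{n+1}=0$, it follows that

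$$y_{n+1}^c=\sum_{j=n-p}^n\hat a_{n,j}y_j^c,\qquad\hat a_{n,j}:=-\frac{\zeta_j}{\zeta_{n+1}}=P_{n,j}(\tau_{n+1})+O(\eta). \tag{11}$$

**Step 3: recurrence (11) expands volume.**

The map from the window at $n$ to the window at $n+1$ has determinant $\pm\hat a_{n,n-p}$. The formula for the Hermite basis gives

$$P_{n,n-p}(\tau_{n+1})=\Big(1+2\sum_{j=1}^p\frac{\tau_{n+1}-\tau_{n-p}}{\tau_{n-p+j}-\tau_{n-p}}\Big)\Pi_n^2\ge3\Pi_n^2,\qquad \Pi_n=\prod_{j=1}^p\frac{\tau_{n+1}-\tau_{n+1-j}}{\tau_{n-p+j}-\tau_{n-p}}.$$

Since $\Pi_n\ge\kappa^{-p}$, we have $\hat a_{n,n-p}\ge2\Pi_n^2$ for small $\eta$.

Put $\Delta_j(i)=\tau_{i+j}-\tau_i$, which lies in $[jh/\kappa,jh]$ within the run. The $j$-th factor of $\Pi_n$ is $\Delta_j(n+1-j)/\Delta_j(n-p)$. In a product over consecutive $n$, all but at most $p$ of these numerators and equally many denominators cancel. Thus $\prod_n\Pi_n\ge\kappa^{-p^2}$.

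The $J-2p$ steps of (11) therefore have a combined determinant of absolute value at least $2^{J-2p}\kappa^{-2p^2}$.

**Step 4: the expansion contradicts (9).**

Let $k=m+p$. Choose a smooth cutoff $\psi$ that equals one for $\tau\le\tau_k+h/(3\kappa)$, vanishes for $\tau\ge\tau_k+2h/(3\kappa)$, and has $\|\psi\|_r\le Ch^{-r}$. Run the sampler on the $p+1$ problems

$$y=\psi P_{k,j},\qquad m\le j\le k .$$

Each has $\|y\|_r\le Ch^{-2p-1-r}$.

Up to index $k$, these runs coincide with the runs for $P_{k,j}$. Their output windows at $k$ thus form a matrix $I+O(\eta^3)$, whose determinant is at least $1/2$ for small $\eta$. We now fix $\eta$ to meet all the smallness requirements above.

In each run, $f_i=0$ for every $i\ge m$, so (11) applies. If $J>3p$, the exact solutions vanish on the window at $m+J-p$. By (9), the outputs there have size at most $Ch^{-r}$. Comparing determinants gives

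$$2^{J-2p-1}\kappa^{-2p^2}\le Ch^{-r(p+1)}.$$

This is false when $J\ge C_0\log(2/h)$ and $C_0$ is large enough. Hence (9) fails, and the theorem holds with $c_0=\eta^3$. ∎
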